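# The Price of Primal Fitting for Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

A primal fitting algorithm with guarantee $r$ picks only sets whose dual constraints are at least $1/r$ tight. We ask how much is lost by this rule, compared with unrestricted LP rounding. We consider the standard LP for weighted set cover on $n$ elements, and assume that its integrality gap is at most a constant $\gamma>1$ on every subset of the elements. We show that the best guarantee attainable by primal fitting is then $\Theta(\log\log n)$ in the worst case. The leading constants of our upper and lower bounds differ by a factor of $1-1/\gamma$.

We also consider the stricter rule under which every element pays for only one chosen set, as in the dual fitting analysis of the greedy algorithm. Its worst case guarantee is $\Theta(\log k)$, where $k$ is the optimum divided by the smallest weight. For both rules, a rounding algorithm with constant ratio on all subsets can be converted into a fitting algorithm in polynomial time. Finally, for $\gamma\ge2$ and large $k$, the worst case guarantee of the relaxed complementary slackness conditions is larger than that of fitting by a factor of $\Theta(\gamma)$.

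## 1 Introduction

The starting point of this paper is the work of Freund and Rawitz [7] on two methods that depart from the standard primal-dual schema. One is *dual fitting*, which underlies the analyses of the greedy algorithms for set cover [5] and facility location [10]. The other, which they named *primal fitting*, underlies the facility location algorithm of Jain and Vazirani [11] and Chuzhoy's 9-approximation algorithm for disk cover.

Freund and Rawitz describe both methods in terms of payments. Elements write checks to the sets containing them, some checks are later retracted, and each set of the solution is financed by the checks it keeps. They also identify what is special about primal fitting [7, Section 4.3]: a set need not be tight in order to be chosen. It is enough that it be *weakly tight*, that is, paid for to an extent of $1/r$, where $r$ is the guarantee of the algorithm.

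No such algorithm can beat the integrality gap. We ask whether the converse holds:

> If a covering problem has a constant integrality gap, must it also have a constant factor primal fitting algorithm, at least if running time is ignored?

Fitting algorithms delete elements as they go, so it is natural to require that the gap be at most $\gamma$ on every subset of the elements. We call this the *hereditary gap*. Any bound on the gap of a problem that is closed under deleting elements, such as disk cover, is of this kind. For $\gamma=1$ complementary slackness gives a positive answer. For $\gamma>1$ the only general upper bound we know of is Chvátal's $H_n$.

Several neighboring questions have been studied. Bar-Yehuda and Rawitz [1] compared the primal-dual schema with the local ratio technique, but not with the gap. Borodin, Cashman and Magen [3] proved lower bounds for primal-dual algorithms by restricting their access to the input. Our lower bound needs no such restriction, since it shows that the required pair of solutions does not exist. Carr and Vempala [4] turned algorithms that verify a gap into convex decompositions, and our conversion is similar in spirit. In cost sharing, LP duality governs the core [6] and yields strong equilibria in which players pay for specific sets [8], whereas cross-monotonic shares can be much worse than the gap [9].

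**Our contribution.** The answer to the question is negative for every $\gamma>1$, but the loss is only doubly logarithmic. We study three kinds of primal/dual pairs, defined in Section 2:

- *fitted* pairs, which primal fitting produces;
- *funded* pairs, in which, in addition, no element pays for two sets;
- pairs satisfying the relaxed complementary slackness conditions.

Let $k$ be the optimum divided by the smallest weight, and let
$$\lambda=\lambda(\gamma)=1\Big/\ln\frac{\gamma}{\gamma-1},\qquad\text{so that}\quad \gamma-1\le\lambda\le\gamma .$$
We prove the following bounds on the best guarantee, for instances with hereditary gap at most $\gamma$.

| Pair | Always attainable | Necessary on some instances |
|---|---|---|
| fitted ($\gamma$ fixed) | $(\lambda+o(1))\ln\ln n$ | $\big((1-\frac1\gamma)\lambda-o(1)\big)\ln\ln n$ |
| fitted or funded | $\lambda\ln k+2$ | $(1-\frac1\gamma)\lambda\ln\frac k\gamma-1$ |
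| relaxed slackness | $4\gamma^2\ln k+4\gamma$ | $\frac1{16}\gamma^2\ln k$, for $\gamma\ge2$ and even $k\ge(2\gamma)^4$ |

The first two upper bounds are nearly attained in polynomial time, given a rounding algorithm with ratio $\gamma$ on all subsets. We do not determine the worst case for funded pairs as a function of $n$ alone.

**Paper organization.** Section 2 contains the definitions. In Section 3 we prove the upper bounds for funded and fitted pairs and give the conversion algorithm. Section 4 contains the lower bound. We treat relaxed complementary slackness in Section 5 and list open problems in Section 6.

## 2 Preliminaries

### 2.1 Set Cover

An instance consists of a universe $U$ of $n$ elements and a collection $\mathcal C$ of sets that covers $U$, with positive weights $w$. We sum functions over sets in the usual way, so $y(S)=\sum_{e\in S}y_e$ and $w(\mathcal S)=\sum_{S\in\mathcal S}w(S)$.

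For $E\subseteq U$, let $\mathrm{opt}(E)$ be the minimum weight of a cover of $E$, and let
$$\mathrm{lp}(E)=\min\Big\{\sum_{T\in\mathcal C}w(T)x_T \;:\; \sum_{T\ni e}x_T\ge1\ \ \forall e\in E,\ \ x\ge0\Big\}.$$
A vector $y\in\mathbb R_{\ge0}^U$ is *feasible* if $y(T)\le w(T)$ for all $T\in\mathcal C$. By duality, $\mathrm{lp}(E)$ is the maximum of $y(E)$ over feasible $y$.

The instance has *hereditary gap at most $\gamma$* if $\mathrm{opt}(E)\le\gamma\cdot\mathrm{lp}(E)$ for all $E\subseteq U$. We write $w_{\min}$ for the smallest weight and put $k=\mathrm{opt}(U)/w_{\min}$. Note that $(1-1/\gamma)^t=e^{-t/\lambda(\gamma)}$.

We use Chvátal's theorem [5] in the following form. Run the greedy algorithm, and split the weight of each chosen set evenly among the elements that it newly covers. The resulting price vector, divided by $H_n$, is feasible. In particular, the greedy cover weighs at most $H_n$ times the LP optimum.

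### 2.2 Three Kinds of Pairs

Let $\mathcal S$ be a cover of $U$ and let $y$ be feasible.

1. The pair $(\mathcal S,y)$ is **$r$-fitted** if $y(S)\ge w(S)/r$ for all $S\in\mathcal S$, and $w(\mathcal S)\le r\cdot y(U)$.
2. It is **$r$-funded** if there are pairwise disjoint sets $B_S\subseteq S$, for $S\in\mathcal S$, with $y(B_S)\ge w(S)/r$.
3. It is **$(r_1,r_2)$-relaxed**, where $r_1,r_2\ge1$, if $y(S)\ge w(S)/r_1$ for all $S\in\mathcal S$, and every element with $y_e>0$ lies in at most $r_2$ sets of $\mathcal S$.

The first definition expresses primal fitting. The chosen sets are weakly tight, and the dual pays for the infeasible primal solution that assigns $1/r$ to each of them.

The second describes the outcome of retracting checks: $B_S$ consists of the elements whose checks $S$ keeps. The disk cover algorithm in [7] produces a 9-funded pair. After multiplying $y$ by $r$, the same definition describes dual fitting in which each chosen set is fully paid for by its own elements. Thus the greedy algorithm produces an $H_n$-funded pair.

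The third definition states the relaxed complementary slackness conditions, whose guarantee is $r_1r_2$.

An $r$-funded pair is $r$-fitted, by summing over $\mathcal S$. An $(r_1,r_2)$-relaxed pair is $r_1r_2$-fitted, because
$$w(\mathcal S)\le r_1\sum_{S\in\mathcal S}y(S)\le r_1r_2\cdot y(U).\tag{1}$$
Hence a lower bound for fitted pairs applies to all three kinds.

Each definition ties a chosen set to its own dual constraint. If only the totals $w(\mathcal S)$ and $y(U)$ were compared, an optimal cover and an optimal dual solution would trivially attain $\gamma$.

## 3 Paying in Installments

We choose the cover first and buy it on credit. The elements then pay off the debt in installments, each of which is a feasible dual solution. The average of the installments is feasible as well, so the guarantee is governed by their number.

### 3.1 A Single Installment

Fix a cover $\mathcal S$, and for each $S\in\mathcal S$ a set of *payers* $B_S\subseteq S$. For now these sets may overlap. For $\mathcal G\subseteq\mathcal S$ write $B(\mathcal G)=\bigcup_{S\in\mathcal G}B_S$.

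Suppose that $S$ is still owed an amount $D_S\in[0,w(S)]$, and let $D=\sum_S D_S$. An *installment* is a feasible solution of the following program, in which $z_{eS}$ is the amount paid to $S$ by $e\in B_S$:
$$\begin{aligned}\max\ &\textstyle\sum_{S}\sum_{e\in B_S}z_{eS}\\ \text{s.t. }&\textstyle\sum_{S}\sum_{e\in B_S\cap T}z_{eS}\le w(T)&&\forall T\in\mathcal C\\ &\textstyle\sum_{e\in B_S}z_{eS}\le D_S&&\forall S\in\mathcal S\\ &z\ge0\end{aligned}$$
The dual program is:
$$\begin{aligned}\min\ &\textstyle\sum_T w(T)x_T+\sum_S D_Su_S\\ \text{s.t. }&\textstyle\sum_{T\ni e}x_T+u_S\ge1&&\forall S\in\mathcal S,\ e\in B_S\\ &x,u\ge0\end{aligned}$$

The next lemma says that if no large installment exists, then some part of the cover is overpriced.

**Lemma 1.** *Let $V$ be the optimum value of these programs, and let $(x,u)$ be an optimal dual solution. For $\eta\ge1$ let $\mathcal G=\{S\in\mathcal S: u_S<1/\eta\}$. Then*
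$$D-\eta V\le w(\mathcal G)-\eta\cdot\mathrm{lp}(B(\mathcal G)).$$

*Proof.* Since $B_S\subseteq S$, adding $u_S$ to $x_S$ for each $S\in\mathcal G$ gives a fractional cover of $B(\mathcal G)$. Therefore
$$w(\mathcal G)-\eta\cdot\mathrm{lp}(B(\mathcal G))\ge\sum_{S\in\mathcal G}w(S)(1-\eta u_S)-\eta\sum_Tw(T)x_T .$$
The factor $1-\eta u_S$ is positive exactly when $S\in\mathcal G$, and $0\le D_S\le w(S)$. So the right hand side is at least
$$\sum_{S\in\mathcal S}D_S(1-\eta u_S)-\eta\sum_Tw(T)x_T=D-\eta V.\qquad\blacksquare$$

Call the payers *$\eta$-solvent* if $w(\mathcal G)\le\eta\cdot\mathrm{lp}(B(\mathcal G))$ for all $\mathcal G\subseteq\mathcal S$.

**Lemma 2.** *Let $\eta>1$, suppose that the payers are $\eta$-solvent, and start with $D_S=w(S)$. Then $t$ installments can reduce the total debt to at most $e^{-t/\lambda(\eta)}w(\mathcal S)$. Moreover, $1+\lceil\lambda(\eta)\ln(w(\mathcal S)/w_{\min})\rceil$ installments can clear it.*

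*Proof.* By Lemma 1 an optimal installment has $V\ge D/\eta$, which gives the first claim. After $\lceil\lambda(\eta)\ln(w(\mathcal S)/w_{\min})\rceil$ installments we thus have $D\le w_{\min}$. Solvency implies that every $B_S$ is non-empty. Let one payer of each set pay all that the set is still owed. These payments total at most $w_{\min}$, so they form an installment. $\blacksquare$

### 3.2 Funded Pairs

**Theorem 1.** *Every instance with hereditary gap at most $\gamma$, where $\gamma>1$, has an $r$-funded pair with $r=1+\lceil\lambda(\gamma)\ln k\rceil$. Its cover may be taken to be any optimal cover.*

*Proof.* Let $\mathcal S$ be optimal. Assign each element to one set of $\mathcal S$ containing it, and let $B_S$ consist of the elements assigned to $S$. Any $\mathcal G\subseteq\mathcal S$ can be replaced by any cover of $B(\mathcal G)$. Hence
$$w(\mathcal G)\le\mathrm{opt}(B(\mathcal G))\le\gamma\cdot\mathrm{lp}(B(\mathcal G)),$$
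and the payers are $\gamma$-solvent. By Lemma 2, $r$ installments clear the debt. Let $y_e$ be the total paid by $e$, divided by $r$. Then $y$ is an average of feasible vectors, and $y(B_S)=w(S)/r$. $\blacksquare$

### 3.3 Fitted Pairs

For a fitted pair we can stop collecting much earlier. Once the debt has fallen by a factor of about $\log n$, we can afford to abandon the sets that are not nearly paid for, and to cover their elements wastefully by tight sets.

**Theorem 2.** *Let $\gamma>1$ and $0<\varepsilon<1$. Every instance with hereditary gap at most $\gamma$ has an $r$-fitted pair with*
$$r=\frac{2+\lceil\lambda(\gamma)\ln(\gamma H_n/\varepsilon)\rceil}{1-\varepsilon}.$$
*For fixed $\gamma$ and $\varepsilon=1/\ln\ln n$, this is $(\lambda(\gamma)+o(1))\ln\ln n$.*

*Proof.* Take $\mathcal S$ and the payers as in Theorem 1, and collect $t=\lceil\lambda(\gamma)\ln(\gamma H_n/\varepsilon)\rceil$ installments. Since $w(\mathcal S)\le\gamma\cdot\mathrm{lp}(U)$, Lemma 2 gives
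$$D\le\varepsilon\cdot\mathrm{lp}(U)/H_n.\tag{2}$$
Let $\mathcal S_1=\{S\in\mathcal S: D_S\le\varepsilon w(S)\}$, and let $E$ be the set of elements not covered by $\mathcal S_1$. Then
$$\mathrm{lp}(E)\le w(\mathcal S\setminus\mathcal S_1)\le D/\varepsilon\le\mathrm{lp}(U)/H_n .$$

Let $y^E$ and $y^U$ be optimal dual solutions for $E$ and for $U$. By complementary slackness, an optimal fractional cover of $E$ uses only sets that are tight for $y^E$. Running the greedy algorithm on $E$ with these sets alone yields a cover $\mathcal S_2$ of $E$ with
$$w(\mathcal S_2)\le H_n\cdot\mathrm{lp}(E)\le\mathrm{lp}(U).$$

Let $p$ be the sum of $y^E$, $y^U$, and the $t$ vectors of installment payments. Then $y=p/(t+2)$ is feasible. Every $S\in\mathcal S_1\cup\mathcal S_2$ has $p(S)\ge(1-\varepsilon)w(S)$. Also,
$$p(U)\ge(1-\varepsilon)w(\mathcal S_1)+\mathrm{lp}(U)\ge(1-\varepsilon)\,w(\mathcal S_1\cup\mathcal S_2).$$
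Thus $(\mathcal S_1\cup\mathcal S_2,y)$ is $r$-fitted for $r=(t+2)/(1-\varepsilon)$. $\blacksquare$

### 3.4 From Rounding to Fitting

Optimality of the cover was used only to rule out an overpriced part. Lemma 1 finds such a part whenever the payments stall, and a rounding algorithm can then replace it.

Let $\mathcal A$ be an algorithm that, given any $E\subseteq U$, returns a cover of $E$ of weight at most $\gamma\cdot\mathrm{lp}(E)$. Algorithm FIT below has two parameters, a number $\eta>\gamma$ and a target debt $\theta>0$.

**Algorithm 1: FIT**

1. $\mathcal S\leftarrow\mathcal A(U)$.
2. Assign each element to one set of $\mathcal S$ containing it, thus defining the payers. Discard the sets that have no payers.
3. Cancel all payments, and set $D_S\leftarrow w(S)$ for all $S\in\mathcal S$.
4. While $D>\theta$:
   - Compute an optimal installment, its value $V$, and an optimal dual solution $(x,u)$.
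   - If $V\ge D/\eta$, collect the installment.
   - Otherwise let $\mathcal G=\{S:u_S<1/\gamma\}$, replace $\mathcal G$ in $\mathcal S$ by $\mathcal A(B(\mathcal G))$, and go to Line 2.
5. Return $\mathcal S$ and the installments.

**Theorem 3.** *Fix constants $\eta>\gamma\ge1$ and $0<\varepsilon<1$, and suppose that $\mathcal A$ runs in polynomial time. Then we can compute in polynomial time*

- *an $r$-funded pair with $r=1+\lceil\lambda(\eta)\ln(\gamma k)\rceil$, and*
- *an $r$-fitted pair with $r=(2+\lceil\lambda(\eta)\ln(\gamma H_n/\varepsilon)\rceil)/(1-\varepsilon)$.*

*Proof.* Let $W\le\gamma\cdot\mathrm{lp}(U)$ be the weight of the initial cover. The payers partition $U$, so $\mathcal S$ remains a cover. By Lemma 1, applied with parameter $\gamma$, each replacement lowers its weight by at least
$$w(\mathcal G)-\gamma\cdot\mathrm{lp}(B(\mathcal G))\ge D-\gamma V>(1-\gamma/\eta)\,\theta .$$
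Hence there are $O(W/\theta)$ replacements. Each collected installment multiplies $D$ by at most $1-1/\eta$. So at most $\lceil\lambda(\eta)\ln(W/\theta)\rceil$ installments are collected after each execution of Line 3.

For the fitted pair take $\theta=\varepsilon\cdot\mathrm{lp}(U)/H_n$, so that $W/\theta\le\gamma H_n/\varepsilon$. On termination (2) holds, and we finish as in Theorem 2.

For the funded pair there are two cases. If $W/w_{\min}\ge n^{1/\lambda(\eta)}$, then $H_n\le1+\ln n\le1+\lambda(\eta)\ln(\gamma k)$, and the greedy algorithm suffices. Otherwise take $\theta=w_{\min}$. Then $W/\theta$ is polynomial in $n$, and one further installment clears the debt, as in Lemma 2. $\blacksquare$

## 4 A Lower Bound

The instance below has $k$ disjoint sets that every reasonable cover must contain. The $j$th of them can be paid for only by placing an average load of about $c/j$ on a common family of other sets, and these loads add up to about $c\ln k$.

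The difficulty is to keep the gap small on *every* subset of the elements without making the $k$ sets dispensable. For this we add all subsets that are too thin to replace them, each priced at its LP value.

### 4.1 The Instance

Fix $\gamma>1$ and integers $q\ge k\ge1$. Let
$$\beta=1-\frac1\gamma,\qquad c=\beta\lambda(\gamma)=\frac{\beta}{\ln(1/\beta)},\qquad p_j=\frac{c}{j+c},\qquad P=\sum_{j=1}^kp_j .$$
Since $c\le\gamma-1$,
$$P\ge c\ln\frac{k+c+1}{c+1}\ge c\ln\frac k\gamma.\tag{3}$$
Let $a=(q+2)\lceil P\rceil$ and $N_j=\lceil(a+q+1)/p_j\rceil$. Then $N_j\le(a+q+2)/p_j$, and therefore
$$\sum_{j=1}^k\frac a{N_j}\ge P\cdot\frac{\lceil P\rceil}{\lceil P\rceil+1}\ge P-1.\tag{4}$$

The elements are the pairs $(j,A)$, where $1\le j\le k$ and $A$ is a subset of $[N_j]=\{1,\dots,N_j\}$ of size $a$. We first define two types of sets, all of weight 1.

- The *level* $L_j$ consists of all elements of the form $(j,A)$.
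- For $t\in[N_1]\times\dots\times[N_k]$, the *base set* $T_t$ consists of all $(j,A)$ with $t_j\in A$.

Let $g(E)$ be the minimum value of a fractional cover of $E$ by levels and base sets. Call $E$ *light at $j$* if $E\cap L_j$ has a fractional cover by base sets alone of value less than $1/p_j$. Call $E$ *light* if it is light at every $j$.

The instance $I(\gamma,k,q)$ consists of the levels and of all non-empty light sets, where a light set $E$ has weight $g(E)$. Since $p_j<1$, the base sets are light, and they retain their weight of 1. Every weight is at least 1.

### 4.2 Analysis

**Lemma 3.** *The instance $I(\gamma,k,q)$ has hereditary gap at most $\gamma$.*

*Proof.* Fix $E\subseteq U$. In a fractional cover of $E$, each light set can be replaced at no extra cost by the corresponding multiple of its own optimal fractional cover by levels and base sets. Hence $\mathrm{lp}(E)=g(E)$.

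Take a fractional cover attaining $g(E)$. Let $u_j$ be its value on $L_j$, let $x$ be its restriction to the base sets, and let $v$ be the total value of $x$. Let $J$ be the set of indices at which $E$ is not light.

If $j\in J$ and $u_j<1$, then $x/(1-u_j)$ is a fractional cover of $E\cap L_j$, so $v/(1-u_j)\ge1/p_j$. Since $p_j\le c/j$, it follows that
$$1-u_j\le\min\{1,cv/j\}\qquad\text{for all }j\in J.$$

Cover $E$ by the levels $L_j$ with $j\in J$, together with the set $E\setminus\bigcup_{j\in J}L_j$ if it is non-empty. This last set is light, and its weight is at most $v+\sum_{j\notin J}u_j$. Thus
$$\mathrm{opt}(E)\le Z:=|J|+v+\sum_{j\notin J}u_j .$$
For each $s>0$, at most $cv/s$ indices $j\in J$ have $1-u_j\ge s$. Consequently
$$Z-g(E)=\sum_{j\in J}(1-u_j)\le\beta|J|+\int_\beta^1\frac{cv}s\,ds=\beta|J|+\beta v\le\beta Z .$$
So $Z\le g(E)/(1-\beta)=\gamma\cdot\mathrm{lp}(E)$. $\blacksquare$

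The next lemma uses the familiar fact that a vertex of a polytope with few equality constraints is almost integral, as in [2].

**Lemma 4.** *No level can be covered by $q$ light sets. Hence every cover of weight at most $q$ contains all the levels, and $\mathrm{opt}(U)=k$.*

*Proof.* Let $E_1,\dots,E_q$ be light, and fix $j$. Whether $T_t$ contains $(j,A)$ depends only on $t_j$. So for each $i$ there is a vector $x^i\ge0$ on $[N_j]$, of total value $v_i<1/p_j$, such that $x^i(A)\ge1$ whenever $(j,A)\in E_i$.

Consider the polytope
$$\Big\{z\in[0,1]^{N_j}\;:\;\sum_sz_s=p_jN_j,\quad x^i\cdot z=p_jv_i\ \ \forall i\Big\}.$$
It contains $(p_j,\dots,p_j)$, so it has a vertex $z$. At most $q+1$ coordinates of $z$ are fractional. As $p_jN_j\ge a+q+1$, at least $a$ coordinates are equal to 1. Let $A$ consist of $a$ of them. Then $x^i(A)\le p_jv_i<1$ for every $i$, so $(j,A)$ lies in no $E_i$.

A cover of weight at most $q$ has at most $q$ sets, and must therefore contain every level. The levels themselves form a cover of weight $k\le q$. $\blacksquare$

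**Lemma 5.** *Let $y$ be feasible, and let $\mathcal S$ be a cover with $y(S)\ge w(S)/r$ for all $S\in\mathcal S$. Then $w(\mathcal S)>q$ or $r\ge P-1$.*

*Proof.* Suppose that $w(\mathcal S)\le q$. By Lemma 4, $y(L_j)\ge1/r$ for all $j$. For a uniformly random $t$, the base set $T_t$ contains $(j,A)$ with probability $a/N_j$. By feasibility and (4),
$$1\ge\mathbb E\,[y(T_t)]=\sum_{j=1}^k\frac a{N_j}\,y(L_j)\ge\frac{P-1}r.\qquad\blacksquare$$

**Theorem 4.** *For every $\gamma>1$ and every integer $k\ge1$ there is an instance with hereditary gap at most $\gamma$, smallest weight 1 and optimum $k$, in which every $r$-fitted pair satisfies*
$$r\ge\Big(1-\frac1\gamma\Big)\lambda(\gamma)\ln\frac k\gamma-1 .$$
*For fixed $\gamma$ and $k\to\infty$, the right hand side is at least $\big((1-1/\gamma)\lambda(\gamma)-o(1)\big)\ln\ln n$.*

*Proof.* Take $I(\gamma,k,q)$ with $q=k\lceil P\rceil$. An $r$-fitted pair has $w(\mathcal S)\le r\cdot y(U)\le rk$, so $w(\mathcal S)>q$ implies $r>P$. By Lemma 5 we have $r\ge P-1$ in either case, and (3) gives the first claim.

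For fixed $\gamma$ we have $P=O(\log k)$, $a=O(k\log^2k)$ and $N_k=O(ka)$. Thus $n\le kN_k^a=\exp(O(k\log^3k))$, and $\ln k\ge(1-o(1))\ln\ln n$. $\blacksquare$

**Two remarks.** First, Lemma 5 does not depend on how the weight of the cover is charged to the dual. Fix $\gamma$ close to 1, fix $k$ such that $P>2$, and let $q$ grow. Every algorithm that picks only tight sets of this LP then has an unbounded approximation ratio, although the hereditary gap is at most $\gamma$.

Second, suppose that an instance keeps its gap at most $\gamma$ when *sets* are deleted. Then the sets that are tight for an optimal dual solution contain a cover of weight at most $\gamma\cdot\mathrm{lp}(U)$, and we obtain a $\gamma$-fitted pair. So Theorem 4 concerns problems in which rounding has to use sets that are not tight. These are the problems for which weak tightness is useful. For example, the enlarged disks chosen by the disk cover algorithm in [7] need not be tight.

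## 5 Relaxed Complementary Slackness

Freund and Rawitz point out that their algorithm for facility location with several metrics relaxes both the primal and the dual conditions [7, Section 4.4]. We now determine the worst case guarantee of this type of analysis. It is larger than that of fitting by a factor of $\Theta(\gamma)$, because an element is charged for every chosen set that contains it.

**Theorem 5.** *Consider an instance with hereditary gap at most $\gamma$, where $\gamma>1$. Let $m$ be an integer with $m+1>\gamma$, and define $\eta$ by $1/\eta=1/\gamma-1/(m+1)$. Then the instance has an $(r_1,m)$-relaxed pair with $r_1=1+\lceil\lambda(\eta)\ln k\rceil$. In particular, it has a relaxed pair with $r_1r_2\le4\gamma^2\ln k+4\gamma$.*

*Proof.* Let $\mathcal S$ be optimal. Let $B_S$ consist of the elements of $S$ that lie in at most $m$ sets of $\mathcal S$.

Given $\mathcal G\subseteq\mathcal S$, let $E$ be the set of elements not covered by $\mathcal S\setminus\mathcal G$. Each element of $E$ either belongs to $B(\mathcal G)$ or lies in at least $m+1$ sets of $\mathcal G$. Optimality gives $w(\mathcal G)\le\mathrm{opt}(E)$, so
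$$\frac{w(\mathcal G)}\gamma\le\mathrm{lp}(E)\le\mathrm{lp}(B(\mathcal G))+\frac{w(\mathcal G)}{m+1}.$$
Hence the payers are $\eta$-solvent, and by Lemma 2, $r_1$ installments clear the debt. Their average $y$ is feasible, is supported on $B(\mathcal S)$, and satisfies $y(S)\ge w(S)/r_1$ for all $S\in\mathcal S$.

For the last claim take $m=\lceil2\gamma\rceil-1\le2\gamma$. Then $\lambda(\eta)\le\eta\le2\gamma$, and so $r_1\le2+2\gamma\ln k$. $\blacksquare$

**Theorem 6.** *For every $\gamma\ge2$ and every even integer $k\ge(2\gamma)^4$ there is an instance with hereditary gap at most $\gamma$, smallest weight 1 and optimum $k$, in which every $(r_1,r_2)$-relaxed pair satisfies $r_1r_2\ge\frac1{16}\gamma^2\ln k$.*

*Proof.* Let $h=\lfloor\gamma\rfloor$. Let $K$ be the unit weight vertex cover instance of the complete $h$-uniform hypergraph on $k/2+h-1$ vertices. Its elements are the edges, and its optimum is $k/2$. Rounding at threshold $1/h$ shows that its hereditary gap is at most $h$.

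Our instance is the disjoint union of $K$ and $I=I(\gamma,k/2,k^2/2)$. A relaxed pair restricts to a relaxed pair with the same parameters on each component. We distinguish three cases.

*Case 1: $r_2<h$.* The cover omits at most $h-1$ vertices of $K$, and every edge with $y_e>0$ contains one of them. So the dual value in $K$ is at most $h-1$, and (1) gives $r_1r_2\ge k/(2\gamma)$.

*Case 2: the cover of $I$ weighs more than $k^2/2$.* The dual value in $I$ is at most $k/2$, so (1) gives $r_1r_2>k$.

In both cases we are done, since $k/(2\gamma)\ge k^{3/4}\ge4\gamma^2k^{1/4}\ge\gamma^2\ln k$.

*Case 3: neither of the above.* Then $r_2\ge h\ge2\gamma/3$. By Lemma 5 and (3), $r_1\ge c\ln(k/2\gamma)-1$. Now $c\ge(\gamma-1)^2/\gamma\ge\gamma/4$, and $\ln(k/2\gamma)\ge\frac34\ln k$, and $\gamma\ln k\ge11$. Therefore
$$r_1r_2\ge\frac23\Big(\frac3{16}-\frac1{11}\Big)\gamma^2\ln k\ge\frac1{16}\gamma^2\ln k.\qquad\blacksquare$$

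The two proofs also show exactly how far the dual conditions must be relaxed. For fixed $\gamma>1$, taking $r_2=\lfloor\gamma\rfloor$ always allows $r_1=O(\log k)$. For $\gamma\ge2$, any smaller $r_2$ forces $r_1=\Omega(k)$ on $K$. In particular, relaxing the primal conditions alone, as Jain and Vazirani do, always yields a guarantee of $O(\log k)$ when $\gamma<2$, but may yield only $\Omega(k)$ when $\gamma=2$.

## 6 Discussion

Three questions remain open.

1. As a function of $n$ alone, the worst case guarantee of funded pairs for fixed $\gamma>1$ lies between $\Omega(\log\log n)$ and $H_n$. The proof of Theorem 2 does not carry over, because the sets of $\mathcal S_2$ may share their payers.
2. Our lower bound uses non-uniform weights, and we have not tried to keep the number of sets polynomial in $n$. We do not know whether $O(\gamma)$-funded pairs always exist when all weights are equal, or when the hereditary gap is at most $\gamma$ for every weight function.
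3. The leading constants $\lambda(\gamma)$ and $(1-1/\gamma)\lambda(\gamma)$ differ by at most 1, but their ratio is unbounded as $\gamma$ tends to 1. The exact constant is unknown.

## References

[1] R. Bar-Yehuda and D. Rawitz. On the equivalence between the primal-dual schema and the local ratio technique. *SIAM Journal on Discrete Mathematics*, 19(3):762–797, 2005.

[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

[3] A. Borodin, D. Cashman, and A. Magen. How well can primal-dual and local-ratio algorithms perform? *ACM Transactions on Algorithms*, 7(3), 2011.

[4] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3):343–352, 2002.

[5] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[6] X. Deng, T. Ibaraki, and H. Nagamochi. Algorithmic aspects of the core of combinatorial optimization games. *Mathematics of Operations Research*, 24(3):751–766, 1999.

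[7] A. Freund and D. Rawitz. Combinatorial interpretations of dual fitting and primal fitting. Preliminary version in *1st Workshop on Approximation and Online Algorithms*, 2003. Section numbers refer to the full version.

[8] M. Hoefer. Strategic cooperation in cost sharing games. *International Journal of Game Theory*, 42(1):29–53, 2013.

[9] N. Immorlica, M. Mahdian, and V. S. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 4(2), 2008.

[10] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM*, 50(6):795–824, 2003.

[11] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2):274–296, 2001.
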